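# Each Column Buys One Order: Optimal Rates for Generating Projections of Heterogeneous Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much easier it is to predict a subspace that contains the solution of a linear program (LP) than to predict the solution itself. We measure the difficulty by the Lipschitz constant $\Lambda$ of the map that generates the projection matrix. For bounded families of LPs whose costs, constraint matrices and right-hand sides may all vary, we show that $K$ columns recover an exactly optimal solution except with probability at most $\Lambda^{-K+o(1)}$. The expected loss is at most $\Lambda^{-K-1+o(1)}$. Both exponents are optimal for random packing problems. We also analyze two common design choices on these problems. With $M$ constraints, permutation equivariance changes the exponent $K$ to exactly $\min\{K,M+1\}$. A softmax output limits it to two for all $K<\sqrt{2\min\{N,M+2\}}$, where $N$ is the number of variables. The upper bounds follow from a new representation theorem for gradients of Lipschitz semialgebraic functions.

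## 1. Introduction

An LP with many variables can be solved approximately by restricting it to the column space of a thin projection matrix. Sakaue & Oki (2024) learn one such matrix from past instances. Iwata & Sakaue (2025) train a permutation equivariant network that generates a new matrix for each instance. In their experiments, this network outperforms the same architecture trained to output a solution directly, and they infer that projections are easier to find than solutions.

Existing theory does not say in what sense this is true. The optimal solution is itself a perfect projection with one column, so an unrestricted generator gains nothing from a second column. Generalization bounds only become worse as columns are added. Any benefit must therefore come from a limitation of the generator.

We study the limitation that a network with bounded weights is Lipschitz, whereas the solution of an LP jumps. When $K+1$ linearly independent vertices are nearly tied, a slowly varying matrix with $K$ columns must miss one of them. Such ties have codimension $K$, which suggests a failure probability of $\Lambda^{-K}$. It is much less clear that this rate can be attained. When the constraint matrix varies, vertices move at unbounded speed near singular bases, and ties interact with degeneracies of every order. Moreover, subspaces that work locally have to be assembled into only $K$ global columns. We show that none of these difficulties lowers the exponent.

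Our contributions are as follows: 1) We prove that the gradient of a Lipschitz semialgebraic function lies in a $\Lambda$-Lipschitz field of affine subspaces of dimension at most $K-1$, outside a set of volume $\Lambda^{-K+o(1)}$. 2) We use this to construct projection generators, and show that $d+1$ columns are lossless on a generic $d$-parameter family of LPs. 3) We determine the optimal exponents for packing problems, with and without equivariance. 4) We show that the exponent of softmax generators is limited by extension complexity. Table 1 summarizes the rates.

**Table 1.** Best possible rates on random packing problems with $K<N$. The first three rows hold up to factors $\Lambda^{o(1)}$.

| Generator | Failure probability | Expected loss |
|---|---|---|
| One column (a rescaled point prediction) | $\Lambda^{-1}$ | $\Lambda^{-2}$ |
| $K$ columns | $\Lambda^{-K}$ | $\Lambda^{-K-1}$ |
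| $K$ columns, equivariant | $\Lambda^{-\min\{K,M+1\}}$ | $\Lambda^{-\min\{K,M+1\}-1}$ |
| Softmax, $K<\sqrt{2\min\{N,M+2\}}$, $N\ge3$ | $\Omega(\Lambda^{-2})$ | $\Omega(\Lambda^{-3})$ |

## 2. Related Work

Generalization bounds for learned projections are known for LPs (Sakaue & Oki, 2024; Iwata & Sakaue, 2025) and quadratic programs (Nguyen & Nguyen, 2025; Iwata & Futami, 2025). They compare training and test performance, while we study the performance of the best generator. Ye & Bennouna (2026) characterize and learn the smallest lossless affine subspace for a fixed feasible region. Their subspace is shared, so it must contain every reachable optimizer. Ours depends on the instance, and the feasible region may vary.

Graph neural networks can approximate LP solutions outside sets of small measure (Chen et al., 2023), but exact solution maps can have infinite Lipschitz constant (Ferber et al., 2023). These results concern point prediction. Continuous equivariant maps cannot separate nearly symmetric coordinates (Kaba & Ravanbakhsh, 2023). Our equivariant lower bound uses this principle, and our upper bound shows that it accounts for the whole loss in the exponent.

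Lipschitz stratifications are due to Mostowski (1985) and Parusiński (1988). Lai & Song (2025) and Chzhen & Schechtman (2026) applied them to graphs of functions to analyze subgradient methods. They bound the deviation of a projected subgradient from the gradient along a nearby stratum. The case $K=1$ of our representation theorem, without symmetry, is essentially contained in the latter work. For larger $K$, we need exact identities and a global frame with the minimum number of columns. We build the frame by adapting the random translation argument of Hardt & Lin (1987). The count of columns parallels the bound of Forster (1964) on generators of modules.

## 3. Preliminaries

We consider LPs with parameters $\pi=(c,A,b)$, where $A\in\mathbb R^{M\times N}$:

$$v(\pi)=\max\{c^\top x\mid Ax\le b,\ x\in\mathcal C\}.$$

Here $\mathcal C$ is a fixed polyhedral cone, such as $\mathbb R^N$ or $\mathbb R^N_+$. Instances range over a compact box $\Pi\subset\mathbb R^D$ with nonempty interior. Its coordinates are all entries of $c$ and any chosen entries of $(A,b)$, and the other entries are constant. We assume that $b>0$ on $\Pi$ and that all feasible regions lie in one bounded set. We make no nondegeneracy assumption.

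The function $v$ is Lipschitz and semialgebraic. For almost every $\pi$, the optimal solution is unique and satisfies

$$x^*(\pi)=\nabla_c v(\pi)\tag{1}$$

(see Appendix B). We use Euclidean and spectral norms. We write $\sigma_j$ for the $j$th largest singular value, and $B(\pi,r)$ for a ball in $\Pi$.

Let $\Gamma$ be a group of permutations of variables and constraints that preserves the family and $\mathcal C$. We identify it with its action on $\mathbb R^D$. A matrix-valued map $F$ is *equivariant* if $F(\gamma\pi)=\gamma F(\pi)$, where $\gamma$ permutes the rows. For an $N\times K$ matrix, this means equivariance in the variables and invariance in the constraints. Let $q$ be the least codimension of the fixed space of a nonidentity element of $\Gamma$. The trivial group is allowed, with $q=\infty$.

## 4. Proposed Construction

### 4.1. Problem Formulation

A *generator* is a map $f:\Pi\to\mathbb R^{N\times K}$. Its *loss* on $\pi$ is

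$$\ell_f(\pi)=v(\pi)-\max\{c^\top f(\pi)y\mid f(\pi)y\text{ is feasible for }\pi,\ y\in Y\},$$

where $Y=[-\beta,\beta]^K$ for a fixed $\beta\ge1$. It *fails* on $\pi$ if $\ell_f(\pi)>0$.

The bound on $y$ fixes the scale of $f$. Without it, multiplying $f$ by a small number would reduce the Lipschitz constant for free. The bound holds automatically, for suitable $\beta$, when the columns are orthonormal, or when they are probability vectors and $y\ge0$. Removing it can only decrease the loss, so our upper bounds also apply to the usual projected LP.

### 4.2. Generator

A *scale* is a $\Gamma$-invariant 1-Lipschitz function $\rho:\Pi\to[0,1]$. Put $\Omega_\rho=\{\rho>0\}$. A map on $\Omega_\rho$ is *$\rho$-regular* if it is bounded and locally Lipschitz, with derivative $O(1/\rho)$ almost everywhere. Such a map is $O(1/\rho(\pi))$-Lipschitz on $B(\pi,\rho(\pi)/2)$.

**Theorem 4.1.** *Let $v:\Pi\to\mathbb R$ be any $\Gamma$-invariant Lipschitz semialgebraic function, and let $1\le K\le\min\{D,q\}$. There are a scale $\rho$ with*

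$$\int_\Pi\rho^{-s}<\infty\quad\text{for all }0<s<K\tag{2}$$

*and equivariant $\rho$-regular maps $a:\Omega_\rho\to\mathbb R^D$ and $E,W:\Omega_\rho\to\mathbb R^{D\times(K-1)}$ such that*

$$\nabla v=a+E\,(W^\top\nabla v)\quad\text{almost everywhere.}\tag{3}$$

The proof is in Appendix A. Identity (3) puts all the jumps of the gradient into the $K-1$ bounded numbers $W^\top\nabla v$. A generator does not have to predict these numbers, because the LP solver optimizes over them.

Let $a_c,E_c$ be the rows of $a,E$ that correspond to $c$. Put $P_0=[a_c,\ C E_c]$, where $C>0$ bounds $\|W^\top\nabla v\|$. Appendix B gives an equivariant $O(1/\delta)$-Lipschitz map $x_\delta$ whose values are feasible and $O(\delta)$-optimal. Our generator is

$$f_\delta=\theta P_0+(1-\theta)[x_\delta,0,\dots,0],\qquad \theta=\min\{1,(\rho/\delta-1)_+\},\tag{4}$$

where $\theta P_0$ is zero outside $\Omega_\rho$.

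## 5. Theoretical Analysis

### 5.1. Upper Bound

**Theorem 5.1.** *Let $1\le K\le\min\{D,q\}$, and let $\pi$ have a bounded density on $\Pi$. For all large $\Lambda$, there is an equivariant $\Lambda$-Lipschitz generator $f$ with $K$ columns such that, for every $s<K$,*

$$\Pr[\ell_f>0]=O(\Lambda^{-s}),\qquad \sup_\Pi\ell_f=O(\Lambda^{-1}),\qquad \mathbb E[\ell_f]=O(\Lambda^{-s-1}).$$

The proof is in Appendix B. Thus a Lipschitz constant of $\varepsilon^{-1/(K+1)-o(1)}$ suffices for expected loss $\varepsilon$. The implied constants depend on the family, the density bound, $K$ and $s$. The generator does not depend on the density.

### 5.2. Low-Dimensional Families

When the instances are driven by a few parameters, failures can be removed altogether.

**Corollary 5.2.** *Let $\Sigma\subset\operatorname{int}\Pi$ be a Lipschitz image of $[0,1]^d$, with $d<D$. For almost every sufficiently small $z\in\mathbb R^D$, some Lipschitz generator with $d+1$ columns has zero loss on every instance in $\Sigma+z$.*

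The proof is in Appendix B. For $d<N$, the number $d+1$ cannot be lowered in general. By comparison, a shared matrix can need all $N$ columns even when $d=1$. Both examples are in Appendix C.2.

## 6. Packing Problems

### 6.1. Optimal Exponents

Fix $\alpha\in(0,1)$, let $\mathcal C=\mathbb R^N_+$, and draw all entries of $(c,A,b)$ independently and uniformly from $[\alpha,1]$. Apart from the scaling of $b$, this is the packing distribution of Iwata & Sakaue (2025) truncated away from zero. Equivariance now refers to all permutations of variables and constraints.

**Theorem 6.1.** *Let $1\le K<N$. As $\Lambda\to\infty$, the infima over $\Lambda$-Lipschitz generators with $K$ columns satisfy*

$$\inf_f\Pr[\ell_f>0]=\Lambda^{-K+o(1)},\qquad \inf_f\mathbb E[\ell_f]=\Lambda^{-K-1+o(1)}.$$

*Over equivariant generators, the same formulas hold with $\min\{K,M+1\}$ in place of $K$.*

The proof is in Appendix C. Equivariance therefore leaves the exponent unchanged up to $M+1$ columns, and further columns do not improve it. The bounds on expected loss are attained by functions that ReLU networks represent exactly (Appendix C.5).

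### 6.2. Softmax Outputs

The implementation of Iwata & Sakaue (2025) enforces nonnegativity with a softmax. Accordingly, a *softmax generator* has probability vectors as columns and uses $Y=[0,\beta]^K$. Recall that the *extension complexity* of a polytope is the least number of facets of a polytope that projects onto it.

**Theorem 6.2.** *Suppose that some polytope of dimension $j\ge1$ with at most $\min\{N,M+j\}$ facets has extension complexity greater than $K$. Then $\Lambda$-Lipschitz softmax generators with $K$ columns, equivariant or not, have failure probability $\Omega(\Lambda^{-j})$ and expected loss $\Omega(\Lambda^{-j-1})$.*

The proof is in Appendix C.4. There are $n$-gons of extension complexity at least $\sqrt{2n}$ (Fiorini et al., 2012), which gives the last row of Table 1. For example, let $N=500$, $M=50$ and $K=10$. An equivariant generator with signed entries attains expected loss $\Lambda^{-11+o(1)}$, whereas a softmax generator has expected loss $\Omega(\Lambda^{-3})$.

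## 7. Conclusion

We showed that each column of a generated projection improves the optimal error exponent by one. On packing problems, equivariance stops this improvement at $M+1$ columns, and a softmax output can delay it substantially.

These are asymptotic statements about approximation at a fixed LP size. The constants are not explicit, and we do not bound the network size or the training time. In particular, the results do not predict the size of the gaps observed in experiments. It remains open to control the constants in terms of $N$ and $M$, to remove the $o(1)$, and to find the exact exponent of softmax generators.

## A. Proof of Theorem 4.1

Call a matrix field $\Xi$ with $D$ rows *$\rho$-predictable* if it is $\rho$-regular and $\Xi^\top\nabla v$ agrees almost everywhere with a $\rho$-regular map. We will find predictable columns that, together with $K-1$ other columns, span $\mathbb R^D$ uniformly.

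### A.1. Cited Results

**Lipschitz stratification** (Parusiński, 1988, Proposition 1.5; Nguyen & Valette, 2016, Theorem 2.6). A compact semialgebraic set $\mathcal G$ of dimension $D$ has a filtration $\emptyset=\mathcal G^{-1}\subset\mathcal G^0\subset\dots\subset\mathcal G^D=\mathcal G$ by closed semialgebraic sets with the following properties. Each $\mathcal G^i\setminus\mathcal G^{i-1}$ is empty or an $i$-dimensional $C^1$ manifold. Call a vector field *stratified* if it is tangent to these manifolds. There is $C_0$ such that, for every compact $V$ with $\mathcal G^{i-1}\subset V\subset\mathcal G^i$, every stratified field on $V$ that is $L$-Lipschitz and bounded by $L$ extends to a stratified $C_0L$-Lipschitz field on $\mathcal G^i$. By iteration, it extends to $\mathcal G$ with Lipschitz constant $O(L)$.

**Covering bound** (Yomdin & Comte, 2004, Chapter 5). If $X$ is semialgebraic of dimension at most $j$, its intersection with any ball of radius $R$ can be covered by $O((R/r)^j)$ balls of radius $r\le R$. The constant depends only on $X$.

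### A.2. Three Lemmas

**Lemma A.1 (Local fields).** *There are invariant compact semialgebraic sets $X^0\subset\dots\subset X^D=\Pi$ with $\dim X^j\le j$, and a constant $C$, with the following property. If $1\le j\le D$, $0<r\le1$ and $\operatorname{dist}(\pi,X^{j-1})\ge r$, there are $C/r$-Lipschitz maps $\Xi:\Pi\to\mathbb R^{D\times j}$ and $g:\Pi\to\mathbb R^j$ such that*

$$\Xi^\top\nabla v=g\ \text{ a.e.},\qquad \|\Xi(\pi)\|,\|g(\pi)\|\le C,\qquad \sigma_j(\Xi(\pi))\ge1/C.$$

*Proof.* Stratify the graph $\mathcal G$ of $v$. Let $X^j$ be the union of the $\Gamma$-translates of the projection of $\mathcal G^j$ to $\Pi$.

Suppose that $z\in\mathcal G^i$ has distance at least $h/2$ from $\mathcal G^{i-1}$, where $0<h\le1$. Prescribe a unit tangent vector at $z$ and zero on $\mathcal G^{i-1}$. This field extends to a stratified $C_1/h$-Lipschitz field on $\mathcal G$, for a constant $C_1\ge1$.

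Put $\eta=1/(4C_1\sqrt D)$, $r_i=\eta^{i-j+1}r$ and $\hat\pi=(\pi,v(\pi))$. Let $i\ge j$ be least with $\operatorname{dist}(\hat\pi,\mathcal G^i)<r_i$. It exists because $\hat\pi\in\mathcal G^D$. Then $\operatorname{dist}(\hat\pi,\mathcal G^{i-1})\ge r_{i-1}$, so a nearest point $z\in\mathcal G^i$ has distance at least $r_{i-1}/2$ from $\mathcal G^{i-1}$.

Extend $j$ orthonormal tangent vectors at $z$ as above, with $h=r_{i-1}$. Their matrix changes by at most $\sqrt D\,C_1\eta=1/4$ between $z$ and $\hat\pi$. Its singular values at $\hat\pi$ therefore lie in $[3/4,5/4]$.

Regard this matrix as a function on $\Pi$. Let $\Xi$ be its first $D$ rows and $g^\top$ its last row. Both are $O(1/r)$-Lipschitz, and tangency to the graph gives $g=\Xi^\top\nabla v$ almost everywhere. If $L$ is the Lipschitz constant of $v$, continuity gives $|g^\top w|\le L\|\Xi w\|$ everywhere, for all $w$. Hence $\sigma_j(\Xi(\pi))\ge 3/(4\sqrt{1+L^2})$. ∎

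Call a scale *admissible* if it satisfies (2) and $\rho(\pi)\le\|\gamma\pi-\pi\|$ for all $\gamma\ne\mathrm{id}$.

**Lemma A.2 (Patching).** *Let $\rho$ be admissible, let $S\subset\Omega_\rho$ be invariant, and let $C\ge1$. Suppose that each $\pi\in S$ has a $C/\rho(\pi)$-Lipschitz map $\Xi_\pi:\Pi\to\mathbb R^{D\times j}$ with $\|\Xi_\pi(\pi)\|\le C$ and $\sigma_j(\Xi_\pi(\pi))\ge1/C$. Then there is an equivariant $\rho$-regular $\Xi$, with finitely many columns, such that $\sigma_j(\Xi)\ge1/(2C)$ on $S$.*

*If also $\Xi_\pi^\top\nabla v=g_\pi$ almost everywhere, with $g_\pi$ obeying the same upper bounds as $\Xi_\pi$, then $\Xi$ is $\rho$-predictable.*

*Proof.* Put $\epsilon=1/(100C^2)$. Choose a maximal invariant set $\mathcal N\subset S$ whose distinct points satisfy $\|\pi-\pi'\|\ge\epsilon\max\{\rho(\pi),\rho(\pi')\}$. Every single orbit has this property by admissibility. Maximality therefore implies that the balls $B(\pi,2\epsilon\rho(\pi))$, $\pi\in\mathcal N$, cover $S$.

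Consider the doubled balls. Two that meet have radii within a factor of two, so each meets a bounded number of others by a volume count. They are locally finite in $\Omega_\rho$, and balls of the same orbit are disjoint. We can thus color the orbits with finitely many colors so that doubled balls of one color are disjoint.

The group acts freely on $\Omega_\rho$. Choose one point $\pi$ in each orbit of $\mathcal N$, and redefine $\Xi_{\gamma\pi}=\gamma\,\Xi_\pi\circ\gamma^{-1}$ and $g_{\gamma\pi}=g_\pi\circ\gamma^{-1}$. The hypotheses are preserved because $v$ is invariant.

Let $\phi_\pi$ be the radial cutoff that equals one on $B(\pi,2\epsilon\rho(\pi))$ and decreases linearly to zero at twice that radius. For each color, form the block $\sum\phi_\pi\Xi_\pi$ over the points of that color. Let $\Xi$ be the concatenation of these blocks. It is equivariant and $\rho$-regular. At each point of $S$, one block is within $2\epsilon C\le1/(2C)$ of some $\Xi_\pi(\pi)$, which gives the singular value bound. The sums $\sum\phi_\pi g_\pi$ prove predictability. ∎

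The next lemma converts a small singular value into a smaller scale. It loses only one power of the singular value, which is needed for the sharp exponent.

**Lemma A.3 (Normalization).** *Let $F=[\Xi,W]$ be equivariant and $\rho$-regular, with $\Xi$ $\rho$-predictable. Let $\rho'\le\rho$ be a scale. There is an equivariant $\rho'$-regular $F'=[\Xi',W']$ with the same block sizes such that $\Xi'$ is $\rho'$-predictable, and $\sigma_D(F')\ge1/\sqrt2$ at all points of $\Omega_{\rho'}$ where $\sigma_D(F)\ge\rho'/\rho$.*

*Proof.* On $\Omega_{\rho'}$, put $t=\rho'/\rho$ and take the QR factorization

$$J=\begin{pmatrix}F\\ tI\end{pmatrix}=QU,$$

with $U$ upper triangular and with positive diagonal. Since $U^\top U=F^\top F+t^2I$, the matrix $U$ is invariant and locally Lipschitz, and $\|U^{-1}\|\le1/t$. Set $F'=FU^{-1}$. A singular value $\sigma$ of $F$ becomes $\sigma/\sqrt{\sigma^2+t^2}$. This gives boundedness and the asserted lower bound.

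Let a dot denote a partial derivative. We have $|\dot t|\le2/\rho$, so $\|\dot JU^{-1}\|=O(1/\rho')$. The matrix $V=\dot UU^{-1}$ is upper triangular, and differentiating $U^\top U=J^\top J$ gives

$$V+V^\top=Q^\top\dot JU^{-1}+(Q^\top\dot JU^{-1})^\top.$$

Thus $\|V\|=O(1/\rho')$, and $\dot F'=\dot FU^{-1}-F'V=O(1/\rho')$.

Let $U_1,V_1$ be the leading blocks that correspond to $\Xi$. Triangularity gives $\Xi'=\Xi U_1^{-1}$. If $g$ is the regular map representing $\Xi^\top\nabla v$, put $g'^\top=g^\top U_1^{-1}$. Then $g'=\Xi'^\top\nabla v$ almost everywhere, so the continuous map $g'$ is bounded. Finally, $\dot g'^\top=\dot g^\top U_1^{-1}-g'^\top V_1=O(1/\rho')$. ∎

### A.3. Induction over the Strata

We prove the following statement for $j=D-K,\dots,D$.

> $(I_j)$ There are an admissible scale $\rho$ and an equivariant $\rho$-regular $F=[\Xi,W]$ such that $\Xi$ is $\rho$-predictable, $W$ has $K-1$ columns, and $\sigma_D(F)\ge1/\sqrt2$ on $X^j\cap\Omega_\rho$.

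For $j=D-K$, take $F=0$ and

$$\rho(\pi)=\min\Big\{1,\ \operatorname{dist}(\pi,X^{D-K}),\ \min_{\gamma\ne\mathrm{id}}\tfrac12\|\gamma\pi-\pi\|\Big\}.$$

The covering bound and $K\le q$ give $\operatorname{vol}\{\rho\le r\}=O(r^K)$, so $\rho$ is admissible. The singular value condition is vacuous. Now assume $(I_{j-1})$.

**Step 1: Add predictable columns.** By regularity, there is $\kappa\in(0,1/2)$ such that $\sigma_D(F)\ge1/2$ on $\Omega_\rho\setminus S$, where

$$S=\{\pi\in\Omega_\rho\mid\operatorname{dist}(\pi,X^{j-1})\ge\kappa\rho(\pi)\}.$$

Apply Lemma A.1 at each $\pi\in S$ with $r=\kappa\rho(\pi)$, and patch the fields by Lemma A.2. After appending the resulting columns to $\Xi$, we have $\sigma_j(\Xi)\ge\tau$ on $S$ for a constant $\tau>0$. Appending columns does not decrease $\sigma_D(F)$.

**Step 2: Perturb the other columns.** Apply Lemma A.2 on all of $\Omega_\rho$ with $\Xi_\pi=I$. This gives an equivariant $\rho$-regular $Z$ with $\sigma_D(Z)\ge1/2$. Let $H$ be a constant random matrix with $K-1$ columns. Its entries are independent and uniform on an interval about zero, short enough that always $\|ZH\|\le1/4$. Put

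$$F_H=[\Xi,\ W+ZH],\qquad \sigma(\pi)=\sigma_D(F_H(\pi)).$$

We claim that, uniformly in $\pi\in\Omega_\rho$ and $t>0$,

$$\Pr_H[\sigma(\pi)\le t]=O(t^{K-D+j}).\tag{5}$$

We may assume that $t<\min\{1/4,\tau/2\}$. Outside $S$, the event is then impossible. For $\pi\in S$, let $\mathcal V$ be the orthogonal complement of the top $j$ left singular vectors of $\Xi(\pi)$, and let $n=D-j$ be its dimension. A unit vector $z$ with $\|F_H^\top z\|\le t$ lies within $t/\tau$ of $\mathcal V$. This is impossible if $n=0$.

If $n\ge1$, fix a $t$-net of the unit sphere of $\mathcal V$ with $O(t^{1-n})$ points. On the event in (5), one of its points $z'$ satisfies $\|(W+ZH)^\top z'\|=O(t)$. Since $\|Z^\top z'\|\ge1/2$, the $K-1$ coordinates of $H^\top Z^\top z'$ are independent with uniformly bounded densities. Each $z'$ therefore contributes probability $O(t^{K-1})$. A union bound gives $O(t^{K-n})$, which is (5).

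**Step 3: Shrink the scale.** Define

$$\rho'(\pi)=\min\Big\{\rho(\pi),\ \inf_{\pi'\in X^j\cap\Omega_\rho}\big(\rho(\pi')\sigma(\pi')+\|\pi-\pi'\|\big)\Big\}.$$

This is a scale, and $\sigma\ge\rho'/\rho$ on $X^j\cap\Omega_\rho$. Lemma A.3 applied to $F_H$ yields $(I_j)$, provided that $\rho'$ satisfies (2). We show that it does almost surely.

Let $r,R$ range over $1,\frac12,\frac14,\dots$, and put

$$m(R)=\operatorname{vol}\{\rho\le2R\},\qquad X_R=\{\pi\in X^j\mid R/2<\rho(\pi)\le R\}.$$

Condition (2) for $\rho$ says that $\sum_RR^{-s}m(R)<\infty$ for $0<s<K$. A maximal $R$-separated subset of $X_R$ has $O(m(R)R^{-D})$ points, because the balls of radius $R/2$ around them have disjoint interiors and lie in $\{\rho\le2R\}$. By the covering bound, for $r\le R$ the set $X_R$ contains an $r$-net, independent of $H$, of size

$$O\big(m(R)R^{-D}(R/r)^j\big).$$

Suppose that $\rho'(\pi)<r$ and $\rho(\pi)>16r$. Then some $\pi'\in X_R$ with $R\ge16r$ satisfies $\|\pi-\pi'\|<r$ and $\sigma(\pi')<2r/R$. The regularity of $F_H$ is uniform in $H$. Hence $\pi$ lies within $2r$ of a net point at which $\sigma=O(r/R)$. By (5), the expected volume contributed by one value of $R$ is at most a constant times

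$$r^D\cdot m(R)R^{-D}(R/r)^j\cdot(r/R)^{K-D+j}=m(R)(r/R)^K.$$

For $0<s<K$, it follows that

$$\mathbb E\sum_r r^{-s}\operatorname{vol}\{\rho'<r\}\le\sum_r r^{-s}\operatorname{vol}\{\rho\le16r\}+C\sum_RR^{-s}m(R)\sum_{r\le R}(r/R)^{K-s}<\infty.$$

Taking a sequence $s\uparrow K$, we find that almost every $H$ makes $\rho'$ admissible. Fixing such an $H$ completes the induction.

**Conclusion.** In $(I_D)$, we have $FF^\top\succeq I/2$ on all of $\Omega_\rho$. Let $g$ be the regular map representing $\Xi^\top\nabla v$, which is invariant. Then $FF^\top\nabla v=\Xi g+WW^\top\nabla v$ almost everywhere. The maps

$$a=(FF^\top)^{-1}\Xi g,\qquad E=(FF^\top)^{-1}W$$

are equivariant and $\rho$-regular, and they satisfy (3). ∎

## B. Proofs for Section 5

**The value function.** By our assumptions, there is $C_2$ with the following property. If $x$ is feasible for $\pi'$ and $\|\pi-\pi'\|\le\delta$, then $x/(1+C_2\delta)$ is feasible for $\pi$. The objective value changes by $O(\delta)$, so $v$ is Lipschitz. It is semialgebraic by quantifier elimination. Every optimal solution is a subgradient of the convex function $c\mapsto v(c,A,b)$, which proves (1).

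For $0<\delta\le1$, put $k(z)=(1-\|z\|/\delta)_+$ and

$$x_\delta(\pi)=\frac1{1+C_2\delta}\cdot\frac{\int_\Pi k(\pi-\pi')\,x^*(\pi')\,d\pi'}{\int_\Pi k(\pi-\pi')\,d\pi'}.$$

This is an average of feasible $O(\delta)$-optimal points, and it is equivariant. The denominator is $\Theta(\delta^D)$, and both integrals are $O(\delta^{D-1})$-Lipschitz. Thus $x_\delta$ is $O(1/\delta)$-Lipschitz.

*Proof of Theorem 5.1.* By (1) and (3), for almost every $\pi\in\Omega_\rho$ there is $y\in\{1\}\times[-1,1]^{K-1}$ such that $P_0(\pi)y$ is optimal. This property is closed in $\Omega_\rho$, so it holds everywhere there.

With this $y$, the point $f_\delta y=\theta P_0y+(1-\theta)x_\delta$ is feasible and $O(\delta)$-optimal. It is optimal when $\rho\ge2\delta$. Outside $\Omega_\rho$, take $y=(1,0,\dots,0)$.

Since $\theta$ vanishes for $\rho\le\delta$, the map $f_\delta$ is $O(1/\delta)$-Lipschitz. It is also equivariant. By (2), $\Pr[\rho<2\delta]=O(\delta^s)$. Take $\delta$ to be a suitable constant times $1/\Lambda$. ∎

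*Proof of Corollary 5.2.* Use the trivial group, $K=d+1$, and $s\in(d,d+1)$. The set $\Sigma$ has an $r$-net of size $O(r^{-d})$. If $\rho$ vanishes somewhere on $\Sigma+z$, then $\rho\le r$ at a translated net point. By (2), these $z$ have volume $O(r^{s-d})$, which tends to zero with $r$. For almost every $z$, the function $\rho$ thus has a positive minimum on $\Sigma+z$. Use (4) with $2\delta$ below that minimum. ∎

## C. Proofs for Section 6

### C.1. A Lower Bound from One Face

**Lemma C.1.** *Let $\mathcal P$ be a set of $N\times K$ matrices, and let $j\ge1$. Suppose that the following holds for all $(A,b)$ in a set of positive measure. Some cost in the interior of the cost box has a $j$-dimensional optimal face $\Phi$, and there is $\eta>0$ such that, for every $P\in\mathcal P$, some vertex of $\Phi$ has distance at least $\eta$ from $PY$. Then $\Lambda$-Lipschitz generators with values in $\mathcal P$ have failure probability $\Omega(\Lambda^{-j})$ and expected loss $\Omega(\Lambda^{-j-1})$.*

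*Proof.* Fix such a pair $(A,b)$, and let $\mathcal T$ be the direction space of $\Phi$. The costs with optimal face $\Phi$ form a relatively open subset of $\mathcal T^\perp$. Choose a compact ball $O$ of this subset in the interior of the cost box. For each vertex $w$ of $\Phi$, choose a compact ball $O_w\subset\mathcal T$ of vectors of norm at most one for which $w$ is the unique maximizer over $\Phi$.

There is $\kappa>0$ such that, for $c\in O$, $z\in O_w$ and all small $t>0$,

$$(c+tz)^\top(w-x)\ge\kappa t\|w-x\|\quad\text{for all feasible }x.\tag{6}$$

Indeed, this holds at the finitely many vertices $x$, and it extends to their convex hull.

Take $t=\eta/(2\beta\sqrt K\Lambda)$. For each $c\in O$, some vertex $w$ has distance at least $\eta$ from $f(c,A,b)Y$. It then has distance at least $\eta/2$ from $f(c+tz,A,b)Y$ for all $z\in O_w$. By (6), the loss at these costs is at least $\kappa t\eta/2$. By Fubini's theorem, they occupy volume $\Omega(t^j)$.

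This proves both bounds conditionally on $(A,b)$, with constants independent of $f$. Fatou's lemma, applied along any sequence of generators with $\Lambda\to\infty$, gives the unconditional bounds. ∎

### C.2. Theorem 6.1 without Equivariance

The upper bounds follow from Theorem 5.1. For the lower bounds, put $\bar a=(1+\alpha)/2$. Consider $(A,b)$ near an interior pair with all $A_{mn}=\bar a$ and with $b_1<b_m$ for $m>1$. The first constraint then implies the others, so the nonzero vertices are $w_n=(b_1/A_{1n})e_n$.

Take $c_n=A_{1n}$ for $n\le K+1$, and take $c_n$ slightly smaller than $A_{1n}$ otherwise. The optimal face is the simplex on $w_1,\dots,w_{K+1}$. These vertices are linearly independent. By compactness of the Grassmannian, there is $\eta>0$ such that every subspace of dimension at most $K$ has distance at least $\eta$ from one of them. Apply Lemma C.1 with $j=K$. ∎

The same instances give the examples after Corollary 5.2. Let $c_1,\dots,c_d$ vary in a small cube around a tie of $w_1,\dots,w_{d+1}$. Every sufficiently small translate of this cube contains such a tie, and each tied vertex is uniquely optimal arbitrarily near it. Since $Y$ is compact, a continuous lossless generator must contain all $d+1$ vertices in its image at the tie. For the second example, take a curve of costs along which each of $w_1,\dots,w_N$ is uniquely optimal at some time. A shared lossless matrix then has rank $N$.

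### C.3. Theorem 6.1 with Equivariance

The fixed space of a coordinate permutation has codimension at least half the number of coordinates that it moves. A nontrivial permutation of the variables moves at least $2(M+1)$ coordinates, whatever it does to the constraints. One that permutes only constraints moves at least $2(N+1)$. Hence $q\ge\min\{M,N\}+1$. The upper bounds follow from Theorem 5.1 with $\min\{K,M+1\}$ columns, padded with zero columns.

In view of Appendix C.2, it remains to prove the lower bounds $\Omega(\Lambda^{-M-1})$ and $\Omega(\Lambda^{-M-2})$. Work in a small neighborhood of an interior instance with all $A_{mn}=\bar a$, with $b_1<b_m$ for $m>1$, and with $c_1=c_2>c_n$ for $n>2$. For small $t$, the instances in this neighborhood with

$$|A_{m1}-A_{m2}|\le t\ \text{ for all }m,\qquad t\le \frac{c_1}{A_{11}}-\frac{c_2}{A_{12}}\le2t$$

have volume $\Omega(t^{M+1})$. Swapping the first two variables moves such an instance by $O(t)$. By equivariance, every $x\in f(\pi)Y$ therefore satisfies $|x_1-x_2|=O(\Lambda t)$.

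For feasible $x$, the numbers $z_n=A_{1n}x_n/b_1$ are nonnegative and sum to at most one, and $v(\pi)-c^\top x\ge b_1t(1-z_1)$. If $z_1\ge3/4$, then $z_2\le1/4$, and $x_1-x_2$ is bounded below by a positive constant. This is impossible for $x\in f(\pi)Y$ when $t$ is a small enough constant times $1/\Lambda$. The loss is then at least $b_1t/4$ on the whole set. ∎

### C.4. Proof of Theorem 6.2

Let the given polytope have $n$ facets. Since it is bounded, its facet slacks can be scaled by positive numbers so that they sum to one. The vector of slacks then identifies it with

$$T=\{x\in\mathbb R^n_+\mid \mathbf 1^\top x=1,\ Gx=0\},$$

where $G$ has $n-j-1$ rows, and these rows together with $\mathbf 1^\top$ are linearly independent. Pad $T$ and $G$ with zeros to $N$ coordinates.

The vertices of $T$ are the columns of a slack matrix, whose nonnegative rank equals the extension complexity (Yannakakis, 1991). Thus no softmax matrix $P$ with $K$ columns has $T\subset PY$. By compactness, there is $\eta>0$ such that each of these sets $PY$ has distance at least $2\eta$ from some vertex of $T$.

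We now realize $T$ as an optimal face. For the first $n-j\le M$ constraints, use the row $\bar a\mathbf 1^\top$ and the rows $\bar a\mathbf 1^\top+\epsilon G_i$, each with right-hand side $\bar a$. For the remaining constraints, use $\bar a\mathbf 1^\top$ with a slightly larger right-hand side. Let $c$ be the mean of the first $n-j$ rows, lowered slightly in the coordinates beyond $n$. For small $\epsilon>0$, this instance is interior to $\Pi$. A feasible point is optimal exactly when the first $n-j$ constraints are tight and its coordinates beyond $n$ vanish. The optimal face is therefore $T$.

On the first $n$ coordinates, the tight rows are independent and $T$ contains a strictly positive point. The other packing constraints are slack on $T$. Consequently, for nearby $(A,b)$, the same rule for $c$ gives a $j$-dimensional optimal face within Hausdorff distance $\eta$ of $T$. For each $P$, this face has a point at distance at least $\eta$ from $PY$. Since $PY$ is convex, it also has such a vertex. Lemma C.1 completes the proof. ∎

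### C.5. Realization by ReLU Networks

The point $x_0=\frac{\alpha}{2N}\mathbf 1$ is strictly feasible for every packing instance, with a uniform margin. Replace the generator $f$ of Theorem 5.1 by $(1-\eta)f+\eta[x_0,0,\dots,0]$, where $\eta=\Lambda^{-K-1}$. The feasible points used in Appendix B have $y_1=1$. They therefore gain slack $\Omega(\eta)$ in every constraint and lose $O(\eta)$ in value.

Interpolate this generator on a sufficiently fine regular triangulation of $\Pi$. Then replace the interpolant $h$ by the average of $\gamma^{-1}h(\gamma\,\cdot)$ over $\Gamma$. The result is piecewise affine, equivariant and $O(\Lambda)$-Lipschitz, and its uniform error is $o(\eta)$. The same vectors $y$ remain feasible, so the bound on expected loss is preserved. Every continuous piecewise affine map is represented by a ReLU network (Arora et al., 2018). ∎
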